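\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\epf}{\hfill$\square$\medskip}
\newcommand{\T}{{\cal T}}
\newcommand{\D}{{\cal D}}
\newcommand{\KL}[2]{D_{KL}(#1\parallel #2)}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Proper learning of nondegenerate Markov $k$-trees\\
in polynomial time from a near-linear number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chow--Liu algorithm learns a tree-structured distribution on $n$ variables to KL divergence $\varepsilon$ in polynomial time from $\tO(n/\varepsilon)$ samples. For tree-width $k\geq2$, the corresponding optimization problem, maximum spanning $k$-tree, is NP-hard. Efficient methods for finding an accurate $k$-tree have relied on a known backbone or skeleton, or on lower bounds for the strength of the dependencies.

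This paper extends the Chow--Liu guarantee to every fixed $k$ for Markov $k$-trees in which every assignment to at most $3k+3$ variables has probability at least $\gamma$. From $\tO(n/(\gamma\varepsilon))$ samples, a polynomial-time algorithm returns a Markov $k$-tree on the same variables within divergence $\varepsilon$. Nothing is assumed about degrees, minimum edge strength or decay of correlations. The output can be required to retain any designated subgraph of the true topology. The result extends to Gaussian networks whose small correlation submatrices are well conditioned. It also gives an additive approximation guarantee for any distribution whose low-order marginals are close to those of a nondegenerate Markov $k$-tree. For $k\geq5$, unless NP $=$ RP, no polynomial-time learner that outputs a $k$-tree can make the dependence on $1/\gamma$ polylogarithmic.
\end{abstract}

\noindent{\bf Keywords}: Markov network, $k$-tree, tree-width, KL divergence, proper learning, sample complexity, retained subgraph, dynamic programming

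\section{Introduction}

Markov networks of small tree-width have few parameters and permit exact inference, which makes them natural models when variables are many and observations are few. For tree-width one, Chow and Liu \cite{CL} showed that the best topology is a maximum spanning tree under mutual information. Bhattacharyya {\it et al.} \cite{BGPV} proved that, on data from a tree-structured distribution, this method reaches KL divergence $\varepsilon$ with $\tO(n/\varepsilon)$ samples, which is optimal up to logarithmic factors. Daskalakis and Pan \cite{DP21} obtained the optimal bound in total variation for binary variables. The method is also {\it proper}: its output is again a tree on the same variables.

A tree cannot express the joint influence of several variables on another. A $k$-tree can, but finding the best one is NP-hard for every $k\geq2$ \cite{KS,Srebro}. Dastjerdi and Cai \cite{DC} approach this difficulty through the $\beta$-retaining problem, in which the $k$-tree must contain a designated graph from a class $\beta$. They give a polynomial-time dynamic program for spanning trees of bounded degree and ask which larger classes can be retained. Their backbone is useful because it divides the variables outside any candidate clique into a few known pieces.

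Such pieces can also be sought in the data. Narasimhan and Bilmes \cite{NB} find them by testing conditional independence, and Chechetka and Guestrin \cite{CG} showed that tests on $O(k)$ variables suffice. Both learning guarantees assume {\it strong connectivity}: no component left by a true separator can be split into two nearly independent parts. Their sample bounds are high-degree polynomials that also depend on the strength of this connectivity. Methods that recover the graph exactly need a lower bound on edge strength \cite{KM} or an exact independence oracle \cite{KFP}. The factor graphs learned in \cite{AKN} need not have small tree-width, and the algorithms for chordal models in \cite{BGJSV} are given the skeleton. We know of no earlier polynomial-time proper learner with near-linear sample size for $k$-trees of unknown topology, $k\geq2$, that allows arbitrarily weak dependencies.

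In this paper we give such a learner for $\gamma$-{\it nondegenerate} Markov $k$-trees, in which every assignment to at most $3k+3$ variables has probability at least $\gamma$. For fixed $k$ and alphabet, it uses $O(n\log^6n/(\gamma\varepsilon))$ samples and returns a Markov $k$-tree within divergence $\varepsilon$ (Theorem~\ref{main}). The parameter $\gamma$ is a constant whenever the conditional probability tables are bounded away from zero. This allows hubs, long-range correlations and edges too weak to detect. The algorithm needs no backbone, but it retains any designated subgraph of the true topology, whether or not that subgraph is spanning, connected or of bounded degree. The same holds for Gaussian networks whose correlation submatrices of order $3k+3$ are well conditioned (Theorem~\ref{gauss}).

The data need not come exactly from a $k$-tree. Suppose that their marginals on $O(k)$ variables are within a small $\rho$ of those of a Markov $k$-tree that contains the designated subgraph and has constant $\gamma$. Then the model learned from $m$ samples loses at most $\tO(n(\rho^2+1/m))$ more information than that $k$-tree does, even if the latter loss is large (Theorem~\ref{robust}). We also show that nondegeneracy cannot be dropped. For $k\geq5$, unless NP $=$ RP, no fixed polynomial number of samples suffices for polynomial-time proper learning at all inverse-polynomial $\gamma$ (Theorem~\ref{hard}).

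The main difficulty is that, without strong connectivity, the pieces found for different separators are not nested, so the usual dynamic program over separators and components \cite{ACP,NB} may find nothing. We let the recursion use separators containing variables already placed elsewhere, and delete those variables afterwards. Each deletion weakens the independence statements that justified the later steps. We control this effect by keeping the recursion depth logarithmic while the width stays $k$, and by measuring dependence with log cross-ratios, whose errors add. Balanced recursion with two boundary bags goes back to Bodlaender \cite{Bod88}, where it gives width $3k+2$. Cross-ratios underlie the Hammersley--Clifford parametrization \cite{Lau}, which was used for learning in \cite{AKN}.

\section{Preliminaries}

The variables are $X_v$ for $v\in V=[n]$, with $n>k\geq1$, and take values in an alphabet of size $q$. We put $b=k+1$ and call a subset of $V$ {\it small} if it has at most $b$ elements. The marginal of $P$ on $U$ is $P_U$. Entropy $H$ and mutual information $I$ take index sets as arguments and refer to $P$. Logarithms are natural unless marked. The notation $\tO$ hides logarithmic factors and constants depending on $k$ and $q$.

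\subsection{$k$-trees and tree-decompositions}

\begin{definition}\rm
A {\it tree-decomposition} of a set $Z$ is a tree whose nodes $t$ carry {\it bags} $W_t\subseteq Z$, such that the nodes containing any given element of $Z$ form a nonempty subtree. Its {\it width} is $\max_t|W_t|-1$. The {\it adhesion} of a tree edge $st$ is $W_s\cap W_t$. A {\it branch} at $t$ is the set of vertices outside $W_t$ that occur in one component of the tree minus $t$.
\end{definition}

The branches at $t$ partition $Z\setminus W_t$. A graph has {\it tree-width} at most $k$ if some decomposition of width at most $k$ has each edge of the graph inside a bag. A {\it $k$-tree} on $V$ is an edge-maximal graph with this property. It is chordal, its minimal separators have $k$ vertices, and its $n-k$ maximal cliques are the bags of a decomposition. Any decomposition of $V$ of width at most $k$ can be completed in polynomial time to a $k$-tree in which every bag is a clique. See \cite{Bod98} for background.

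\subsection{Markov $k$-trees and information loss}

For a decomposition $\T$ of $Z$, let $P_\T=\prod_tP_{W_t}\big/\prod_{st}P_{W_s\cap W_t}$. Its {\it loss} is
\begin{equation}\label{loss}
\ell(\T)=\KL{P_Z}{P_\T}=\sum_tH(W_t)-\sum_{st}H(W_s\cap W_t)-H(Z).
\end{equation}
A distribution {\it factorizes} over $\T$ if it is a product of functions of the bags. Among these distributions, $P_\T$ minimizes the divergence from $P_Z$ \cite{Lau,Srebro}. In particular, completing a decomposition to a $k$-tree does not increase the loss.

For a $k$-tree $G$, write $P_G$ for $P_\T$, where $\T$ is its decomposition into maximal cliques. We call $P$ a {\it Markov $k$-tree} with topology $G$ if $P=P_G$. Then separation in $G$ implies conditional independence. Also, $P$ is a product of {\it tables} $P(x_v\mid x_{\pi(v)})$, where $\pi(v)$ is a clique of at most $k$ neighbors preceding $v$ in a suitable order.

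\begin{definition}\rm
$P$ is {\it $\gamma$-nondegenerate}, for $\gamma>0$, if $P_U(x)\geq\gamma$ for all $|U|\leq3b$ and all $x$.
\end{definition}

If all table entries are at least $\alpha$, then generating the variables in order shows that
\begin{equation}\label{tables}
P_U(x)\geq\alpha^{|U|}\qquad\text{for every $U$ and $x$}.
\end{equation}
Conversely, the table entries of a $\gamma$-nondegenerate Markov $k$-tree are at least $\gamma$.

Until Section~\ref{optimality}, $P$ is a strictly positive Markov $k$-tree with unknown topology $G^*$, and $B$ is a given subgraph of $G^*$, possibly without edges. Let $\T^*$ be the decomposition of $G^*$ into maximal cliques, with each tree edge subdivided by a node whose bag is the adhesion. It has fewer than $2n$ nodes, and of any two adjacent bags one contains the other.

A marginal of $P$ may have large tree-width. The standard closure under lowest common ancestors (see, e.g., \cite{FLMS}) repairs this.

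\begin{lemma}\label{closure}
Every nonempty $Z\subseteq V$ is contained in a set $Y$, with $|Y|\leq2b|Z|$, such that $P_Y$ factorizes over a decomposition with at most $2|Z|$ bags, each of size at most $2b$.
\end{lemma}
\pf Root $\T^*$, choose one node containing each vertex of $Z$, and close the chosen set under lowest common ancestors. The resulting set $L$ has fewer than $2|Z|$ nodes. Let $Y$ be the union of their bags.

List $L$ with ancestors first. For each $t$ other than the first node, let $t^-$ be its nearest proper ancestor in $L$. By closure, every node of $L$ in the component of $\T^*-t^-$ containing $t$ is a descendant of $t$. Hence $W_t$ is independent of the earlier bags given $W_{t^-}$. So $P_Y$ factorizes over the tree on $L$ with edges $tt^-$ and bags $W_t\cup W_{t^-}$, the first node keeping its own bag. \epf

Note that $P_Y$ still factorizes after a set $M\subseteq Y$ is added to every bag.

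\subsection{Interactions}

\begin{definition}\rm
For a positive function $p$ of the variables, the {\it interaction} of $u$ and $v$ in $p$ is
\[
\Delta_{uv}(p)=\max\left|\log\frac{p(a,c,z)\,p(a',c',z)}{p(a,c',z)\,p(a',c,z)}\right|,
\]
where $a,a'$ range over values of $X_u$, $c,c'$ over values of $X_v$, and $z$ over values of the other variables.
\end{definition}

The interaction in a product or quotient is at most the sum of the interactions in its factors. A factor that omits $u$ or $v$ contributes zero. Also, $\Delta_{uv}(P_U)=0$ if $u$ and $v$ are independent given $U\setminus\{u,v\}$.

\begin{lemma}\label{cross}
Let $Y$ be the disjoint union of $Y'$, $Y''$ and $N$. If $\sum_{u\in Y',v\in Y''}\Delta_{uv}(P_Y)\leq s$, then $I(Y';Y''\mid N)\leq s^2$.
\end{lemma}
\pf Write $p=P_Y$, fix a symbol $0$, and set
\[
r(x',x'',z)=\log\frac{p(x',x'',z)\,p({\bf0},{\bf0},z)}{p(x',{\bf0},z)\,p({\bf0},x'',z)}.
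\]
Change the coordinates of $x'$ and of $x''$ to $0$ one at a time. This expresses $r$ as a double telescoping sum with one log cross-ratio for each pair $(u,v)$, so $|r|\leq s$. Under the distribution $Q\propto pe^{-r}$, the sets $Y'$ and $Y''$ are independent given $N$. Conditional mutual information is the least divergence from $p$ to a distribution with this property. Thus
\[
I(Y';Y''\mid N)\leq\KL{p}{Q}=\mathbb E_p\,r+\log\mathbb E_p\,e^{-r}\leq s^2/2,
\]
where the last step is Hoeffding's lemma. \epf

\section{Separation by local statistics}

We now define the partitions that take the place of a backbone. As in \cite{CG}, they come from tests on a bounded number of variables. For a small set $M$ and distinct $u,v\notin M$, put
\[
w_M(u,v)=\max\{\Delta_{uv}(P_U):\ M\cup\{u,v\}\subseteq U,\ |U|\leq3b\}.
\]
Assume that we have nonnegative estimates $\widehat w$ with
\begin{equation}\label{accuracy}
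|\widehat w_M(u,v)-w_M(u,v)|\leq\eta\qquad\text{for all $M,u,v$}.
\end{equation}

\begin{definition}\rm
Fix a threshold $\theta\geq0$. Join $u,v\in V\setminus M$ if $\widehat w_M(u,v)>\theta$ or if $uv$ is an edge of $B$. The components of this graph are the {\it classes} of $M$. For $U\subseteq V$, let $[U]_M$ be the union of the classes of $M$ that meet $U$.
\end{definition}

\begin{lemma}\label{classes}
{\rm(1)} If $\theta\geq\eta$ and $M$ is the bag of a node $t$ of $\T^*$, then each class of $M$ lies in one branch at $t$.

{\rm(2)} If $\theta\leq\eta$ and $u,v$ are in different classes of a small set $M$, then $w_M(u,v)\leq2\eta$.
\end{lemma}
\pf For (1), let $u,v$ be in different branches. They are not adjacent in $G^*$, hence not in $B$. Every superset of $M$ avoiding them separates them, so $w_M(u,v)=0$ and $\widehat w_M(u,v)\leq\theta$. For (2), we have $\widehat w_M(u,v)\leq\theta$, and (\ref{accuracy}) applies. \epf

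A branch may break into many classes, and the classes of different sets may cross. The construction in the next section allows both.

\section{$B$-retaining plans}

\subsection{Tasks and moves}

Informally, a task asks for a decomposition that connects two given bags and places a given set of further vertices.

\begin{definition}\rm
A {\it task} is a triple $(S,S',A)$, where the {\it ends} $S,S'$ are small and the {\it pending set} $A$ is disjoint from both. It is {\it terminal} if $A=\emptyset$ and one end contains the other.

A {\it move} for the task is a small set $M\supseteq S\cap S'$ such that no class of $M$ meets both $S$ and $S'$. The move produces a {\it left child} and a {\it right child},
\[
(S,M,A\cap[S]_M)\qquad\text{and}\qquad(M,S',A\cap[S']_M),
\]
and a {\it hanging child} $(M,\emptyset,A\cap C)$ for each class $C$ of $M$ that meets $A$ but neither end.

A {\it plan} is a finite rooted tree of tasks with root $(\emptyset,\emptyset,V)$, in which the leaves are terminal and the children of every other task are produced by a move.
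\end{definition}

A move need not be contained in $S\cup S'\cup A$. Vertices borrowed from elsewhere are discarded as follows. The {\it scope} of the root is $V$. If $\tau$ has scope $Z_\tau$, then its child $(S_1,S_1',A_1)$ has scope $Z_\tau\cap(S_1\cup S_1'\cup A_1)$. Thus $A\subseteq Z_\tau\subseteq S\cup S'\cup A$ for every task $\tau=(S,S',A)$ of the plan.

For an internal task $\tau$ with move $M$, put $N_\tau=M\cap Z_\tau$. The {\it groups} of $\tau$ are $Z_\tau\cap[S]_M$, $Z_\tau\cap[S']_M$, and the sets $Z_\tau\cap C$ for its hanging children. They partition $Z_\tau\setminus N_\tau$, and the scope of each child is its group together with $N_\tau$.

\begin{lemma}\label{build}
A plan yields a tree-decomposition $\T$ of $V$, of width at most $k$, in which every edge of $B$ lies in a bag. Each internal task $\tau$ has a node $\nu_\tau$ with bag $N_\tau$, and the groups of $\tau$ are the intersections of $Z_\tau$ with the branches at $\nu_\tau$. Moreover,
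\begin{equation}\label{sum}
\ell(\T)=\sum_{\tau\ \mathrm{internal}}c(\tau),\qquad\text{where}\quad
c(\tau)=\sum_{J\ \mathrm{a\ group\ of}\ \tau}H(J\mid N_\tau)-H(Z_\tau\mid N_\tau).
\end{equation}
\end{lemma}
\pf For each task $\tau=(S,S',A)$ we build a decomposition $\T_\tau$ of $Z_\tau$ with two distinguished leaves, its {\it ports}, whose bags are $S\cap Z_\tau$ and $S'\cap Z_\tau$. For a leaf of the plan, join the two ports by an edge.

For an internal task, each child has a port for the end $M$, and its bag is $N_\tau$. Identify these ports to form $\nu_\tau$. The other ports of the left and right children become the ports of $\T_\tau$. Any two children's scopes intersect in $N_\tau$, so the result is a tree-decomposition. Let $\T$ be the tree of the root. The rest of $\T$ is attached to $\T_\tau$ only at its ports. Hence each child of $\tau$ gives exactly one component of $\T-\nu_\tau$.

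An edge of $B$ inside $Z_\tau$ never joins two groups, so it lies in the scope of a child. It therefore reaches a terminal task, whose scope is a bag. Finally, (\ref{loss}) shows that $\ell(\T_\tau)=0$ at a leaf, and that otherwise $\ell(\T_\tau)$ equals $c(\tau)$ plus the losses of the children. \epf

\subsection{The loss of a shallow plan}

In this subsection, assume $\theta\leq\eta$ and fix a plan of depth at most $d$, where $d\geq2$. Put
\[
s=16b^3d^2\eta .
\]
The tests concern the moves, while the bags of $\T$ are only subsets of the moves. The next lemma shows that these subsets still separate well.

\begin{lemma}\label{local}
Let $\tau$ be an internal task. Let $U',U''\subseteq V\setminus N_\tau$ satisfy $|U'|+|U''|\leq2b$, and suppose that no branch of $\T$ at $\nu_\tau$ meets both. Then $I(U';U''\mid N_\tau)\leq s^2$.
\end{lemma}
\pf We may assume both sets are nonempty. Let ${\cal M}$ consist of the at most $d$ moves on the path from the root to $\tau$, including the move of $\tau$. We first claim that {\it any} two vertices $u,v$ in different branches at $\nu_\tau$ are in different classes of some member of ${\cal M}$.

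Let $\sigma$ be the last task on the path whose scope contains both. It suffices to show that they are in different groups of $\sigma$. For $\sigma=\tau$ this follows from Lemma~\ref{build}. Otherwise let $\sigma'$ be the next task, and assume by symmetry that $u\notin Z_{\sigma'}$. Then $u$ is in the group of another child of $\sigma$. The trees of the children other than $\sigma'$ form a connected subtree containing $\nu_\sigma$. This subtree avoids $\nu_\tau$, which is a non-leaf node of $\T_{\sigma'}$. If $v$ were not in the group of $\sigma'$, both $u$ and $v$ would occur in this subtree, and so lie in the same branch at $\nu_\tau$. This proves the claim.

Apply Lemma~\ref{closure} to the union of $U'$, $U''$ and all members of ${\cal M}$, which has at most $2db$ vertices. We obtain $Y$ and a decomposition of $Y$ with at most $4db$ bags. Let $Y'$ be the part of $Y$ in the branches at $\nu_\tau$ that meet $U'$, and let $Y''=Y\setminus(Y'\cup N_\tau)$.

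Fix $M\in{\cal M}$ and add it to every bag. This writes $P_Y$ as a product and quotient of at most $8db$ marginals $P_{W\cup M}$ with $|W|\leq2b$. Consider the pairs $(u,v)\in Y'\times Y''$ that lie in different classes of $M$. Each marginal involves at most $b^2$ of these pairs, and each of them has interaction at most $2\eta$ in it, by Lemma~\ref{classes}(2). Their interactions in $P_Y$ therefore sum to at most $16b^3d\eta$.

By the claim, every pair in $Y'\times Y''$ is counted for some $M\in{\cal M}$. The total interaction between $Y'$ and $Y''$ is thus at most $s$. Lemma~\ref{cross} gives $I(U';U''\mid N_\tau)\leq I(Y';Y''\mid N_\tau)\leq s^2$. \epf

\begin{lemma}\label{split}
Every internal task satisfies $c(\tau)\leq2b|Z_\tau|s^2$.
\end{lemma}
\pf Write $N=N_\tau$ and assume $Z_\tau\neq\emptyset$. Apply Lemma~\ref{closure} to $Z_\tau$ to obtain $Y$. Root its decomposition, visit the bags with ancestors first, and list the vertices of $Y\setminus N$ as they appear. Let $\pi(v)$ consist of the previously listed vertices in the first bag containing $v$. Then $|\pi(v)|<2b$. Since $N$ may be added to every bag,
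\[
H(Y\mid N)=\sum_{v\in Y\setminus N}H(v\mid\pi(v),N).
\]
Let $Y_1,Y_2,\dots$ be the intersections of $Y$ with the branches of $\T$ at $\nu_\tau$, and let $\pi'(v)$ be the part of $\pi(v)$ in the branch of $v$. By the chain rule, $\sum_iH(Y_i\mid N)\leq\sum_vH(v\mid\pi'(v),N)$. Hence
\[
\sum_iH(Y_i\mid N)-H(Y\mid N)\leq\sum_vI\big(v;\pi(v)\setminus\pi'(v)\mid\pi'(v),N\big)\leq|Y|s^2,
\]
by Lemma~\ref{local} with $U'=\{v\}\cup\pi'(v)$ and $U''=\pi(v)\setminus\pi'(v)$. The left side is the divergence, given $N$, of the joint law of the $Y_i$ from the product of their laws. Restricting each $Y_i$ to $Z_\tau$ cannot increase it, and turns it into $c(\tau)$. \epf

\begin{theorem}\label{planloss}
If {\rm(\ref{accuracy})} holds and $\theta\leq\eta$, every plan of depth at most $d$, $d\geq2$, yields a $k$-tree $G\supseteq B$ with
\[
\KL{P}{P_G}\leq18b^4nds^2=O(b^{10}nd^5\eta^2).
\]
\end{theorem}
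\pf By (\ref{sum}) and Lemma~\ref{split}, it suffices to show that $\sum|Z_\tau|\leq9b^3nd$, where the sum is over the internal tasks with $c(\tau)>0$.

A task with pending set $A\neq\emptyset$ has $|Z_\tau|\leq3b|A|$. Pending sets at the same depth are disjoint. So there are at most $nd$ such tasks, and they contribute at most $3bnd$.

A topmost task with empty pending set is a left or right child of one of these. There are thus at most $2nd$ topmost ones, each with a scope of at most $2b$ vertices. A task with $c(\tau)>0$ at or below such a task puts some pair of these vertices in different groups. No pair is split by two tasks. Indeed, a split pair is not contained in the scope of any descendant, and a pair contained in the scopes of two incomparable tasks lies in a common bag of $\T$. Each topmost task therefore accounts for at most $2b^2$ tasks of positive cost. Their total contribution is at most $2nd\cdot2b^2\cdot2b=8b^3nd$. As $3b\leq b^3$, the bound follows. \epf

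\section{Algorithm}

\subsection{Dynamic programming}

It remains to find a plan of logarithmic depth. A pending set is an intersection of many sets of the form $[U]_M$, so there are too many pending sets to tabulate. We tabulate supersets that record only two of them.

Let $\D$ consist of $V$ and all sets $[U]_M\cap[U']_{M'}$ with $U,M,U',M'$ small. This family has $n^{O(k)}$ members, including $\emptyset$ and every $[U]_M$ with $U,M$ small.

\begin{definition}\rm
For tasks $(S,S',D)$ with $D\in\D$, define Boolean values $F_r(S,S',D)$ by induction on $r\geq0$. Say that a task $(S,S',A)$ is {\it $r$-covered} if $F_r(S,S',D)$ is true for some $D\supseteq A$. Then $F_r(S,S',D)$ is true if the task is terminal, or if $r\geq1$ and it has a move all of whose children are $(r-1)$-covered.
\end{definition}

Put $d=2\lfloor\log_2n\rfloor+4$. The tables $F_0,\dots,F_d$ can be computed in time $n^{O(k)}$.

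\begin{lemma}\label{extract}
If $F_d(\emptyset,\emptyset,V)$ is true, a plan of depth at most $d$ can be found in time $n^{O(k)}$.
\end{lemma}
\pf Let $(S,S',A)$ be a nonterminal task that is $r$-covered by $D$. Use the move that makes $F_r(S,S',D)$ true. Whether a set is a move depends only on the ends. Replacing $D$ by $A$ only shrinks the children's pending sets or removes hanging children. So all children are $(r-1)$-covered, and we recurse.

At each depth there are at most $n$ hanging children, and every task has at most two other children. The plan therefore has $O(n2^d)=O(n^3)$ tasks. \epf

\begin{lemma}\label{complete}
If $\theta\geq\eta$, then $F_d(\emptyset,\emptyset,V)$ is true.
\end{lemma}
\pf A {\it region} is a nonempty connected set $K$ of nodes of $\T^*$ whose set $\partial K$ of outside neighbors has size at most two. Say that a task $(S,S',D)$ {\it fits} $K$ if:
\begin{itemize}
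\item[(a)] its nonempty ends are the bags of distinct nodes of $\partial K$; and
\item[(b)] $D=\bigcap_{a\in\partial K}E_a$, where each $E_a$ has the form $[U]_{W_a}$ with $U$ small and is contained in the branch at $a$ towards $K$.
\end{itemize}
An empty intersection means $V$. For a fitting task we have $D\in\D$, and the vertices of $D$ occur only at nodes of $K$. The root task fits the whole tree.

Given a task fitting $K$, let $z$ be a centroid of $K$, so that each component of $K-z$ has at most $|K|/2$ nodes. If $|\partial K|\leq1$, put $t=z$. Otherwise let $t\in K$ be the node nearest to $z$ on the path between the two nodes of $\partial K$. We claim that $M=W_t$ is a move. This is clear if an end is empty. Otherwise $t$ lies between the nodes of the two ends. Then $S\cap S'\subseteq M$, and $S\setminus M$ and $S'\setminus M$ are in different branches at $t$, so Lemma~\ref{classes}(1) applies.

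The left or right child belonging to an empty end is terminal. Consider any other child. Its pending set is $D\cap E_t$, where $E_t$ is $[S]_M$, $[S']_M$, or a single class $[\{v\}]_M$. Let $\Lambda$ be the component of $\T^*-t$ containing, respectively, the node of $S$, the node of $S'$, or the occurrences of $v$. By Lemma~\ref{classes}(1), $E_t$ lies in the branch of $\Lambda$. Put $K'=K\cap\Lambda$.

If $K'=\emptyset$, the pending set is empty, so this is a left or right child. The node of its old end is then adjacent to $t$. Adjacent bags are nested, so the child is terminal.

If $K'\neq\emptyset$, then $\partial K'=\{t\}\cup(\partial K\cap\Lambda)$, which has at most two nodes by the choice of $t$. Enlarge the child's pending set to $\bigcap_{a\in\partial K'}E_a$. The resulting task fits $K'$.

Finally, $|K'|\leq|K|/2$ unless $z\in K'$. In that case $\partial K'=\{t\}$, so the next move halves the size. Starting from fewer than $2n$ nodes, no region remains after $d$ moves. Terminal tasks are $r$-covered for every $r$, so induction from the leaves proves the lemma. \epf

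The algorithm tries as thresholds $0$ and all finite values of $\widehat w$, in increasing order. At the first threshold for which $F_d(\emptyset,\emptyset,V)$ is true, it extracts a plan and completes the resulting decomposition to a $k$-tree. It does not need to know $\eta$.

\begin{theorem}\label{deterministic}
Given $B\subseteq G^*$ and estimates satisfying {\rm(\ref{accuracy})}, the algorithm returns, in $n^{O(k)}$ operations, a $k$-tree $G\supseteq B$ with $\KL{P}{P_G}=O(b^{10}\eta^2\,n\log^5n)$.
\end{theorem}
\pf The largest candidate threshold not exceeding $\eta$ defines the same classes as $\eta$. By Lemma~\ref{complete}, the algorithm stops at some $\theta\leq\eta$. Apply Lemma~\ref{extract} and Theorem~\ref{planloss}. \epf

\subsection{Learning from samples}

Given $m$ independent samples with empirical distribution $\widehat P$, compute $\widehat w$ by putting $\widehat P_U$ in place of $P_U$. A marginal with a zero entry gives the value $\infty$. Run the algorithm to obtain $G$, and output $Q=\widehat P_G$.

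\begin{theorem}\label{main}
Let $P$ be a $\gamma$-nondegenerate Markov $k$-tree whose topology contains the given graph $B$. Let $0<\varepsilon\leq n$ and $0<\delta<1$. With
\[
m=O\left(\frac{k^{10}\,n\log^5n}{\gamma\,\varepsilon}\Big(k\log(nq)+\log\frac1\delta\Big)\right)
\]
samples, the output $Q$ is, with probability at least $1-\delta$, a Markov $k$-tree on $V$ that retains $B$ and satisfies $\KL{P}{Q}\leq\varepsilon$. The computation takes $(nq)^{O(k)}m$ arithmetic operations on integers of $O(\log(nm))$ bits.
\end{theorem}
\pf Let $0<\xi\leq1/2$. There are at most $(nq+1)^{3b}$ assignments to at most $3b$ variables. By the Chernoff bound, all their empirical probabilities are within a factor $1\pm\xi$ of the true ones, except with probability $2(nq+1)^{3b}e^{-m\gamma\xi^2/3}$. On this event each logarithm has error at most $2\xi$, so (\ref{accuracy}) holds with $\eta=8\xi$.

Let $C_v=\{v\}\cup\pi(v)$ be the cliques of the tables of $G$. The chain rule and the inequality $D_{KL}\leq\chi^2$ give
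\[
\KL{P}{Q}\leq\KL{P}{P_G}+\sum_v\KL{P_{C_v}}{\widehat P_{C_v}}\leq\KL{P}{P_G}+2n\xi^2.
\]
By Theorem~\ref{deterministic}, it suffices to take $\xi^2$ to be a small constant times $\varepsilon/(b^{10}nd^5)$. This gives the stated $m$. The algorithm only compares values of $\widehat w$, and it can do so exactly with ratios of products of sample counts. \epf

The proof uses the finite alphabet only in Lemma~\ref{cross} and in the estimation step, so it carries over to Gaussian networks.

\begin{theorem}\label{gauss}
Fix $k$. Let $P$ be a centered nonsingular Gaussian Markov $k$-tree whose topology contains $B$. Suppose that all principal submatrices of order at most $3b$ of its correlation matrix $\Gamma$ have least eigenvalue at least $\gamma$. For $0<\varepsilon\leq n$, a number
\[
m=O\big(\gamma^{-4}\varepsilon^{-1}\,n\log^5n\,\log(n/\delta)\big)
\]
of samples and $n^{O(k)}m$ real arithmetic operations suffice to find, with probability at least $1-\delta$, a Gaussian Markov $k$-tree $Q$ that retains $B$ and has $\KL{P}{Q}\leq\varepsilon$.
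\end{theorem}
\pf The estimates below do not depend on scaling, so assume unit variances. Use differential entropy and put $\Delta_{uv}(p)=|\partial_u\partial_v\log p|$. This has the properties listed before Lemma~\ref{cross}, and $\Delta_{uv}(P_U)=|(\Gamma_U^{-1})_{uv}|$.

We verify Lemma~\ref{cross} for $s\leq1/2$. Let $\Omega'$, $\Omega''$ and $L$ be the $Y'Y'$, $Y''Y''$ and $Y'Y''$ blocks of $\Gamma_Y^{-1}$. Then $I(Y';Y''\mid N)=-\frac12\sum_i\log(1-\lambda_i^2)$, where the $\lambda_i$ are the singular values of $(\Omega')^{-1/2}L(\Omega'')^{-1/2}$. The diagonal entries of $(\Omega')^{-1}$ and $(\Omega'')^{-1}$ are conditional variances, hence at most one. Expanding $L$ entry by entry bounds the Frobenius norm of the product by $\sum|L_{uv}|\leq s$. So the information is at most $\sum\lambda_i^2\leq s^2$.

With $O(\xi^{-2}\log(n/\delta))$ samples, all sample covariances and correlations have error at most $\xi$, with probability at least $1-\delta$. If $3b\xi\leq\gamma/2$, inverting the small sample correlation matrices gives (\ref{accuracy}) with $\eta=6b\xi/\gamma^2$. Each fitted clique marginal has divergence $O(b^2\xi^2/\gamma^2)$. Take $\xi^2$ to be a small multiple, depending on $k$, of $\gamma^4\varepsilon/(nd^5)$. This also ensures $s\leq1/2$, and we finish as in Theorem~\ref{main}. \epf

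\subsection{Approximation of other distributions}

We now let the data come from a distribution $R$ that need not have small tree-width. To compare two $k$-tree models under $R$, we use an order of the variables that suits both. Daskalakis and Pan \cite{DP17} proved that such an order exists for two trees. Our argument is modeled on the strategies for coloring games on trees \cite{FKKT}.

\begin{lemma}\label{order}
For any two $k$-trees on $V$ there is an order of $V$ such that, in each $k$-tree, every vertex $v$ has a set of at most $6b$ predecessors that separates $v$ from its other predecessors.
\end{lemma}
\pf Two players, each holding a width-$k$ decomposition of one of the graphs, alternately append a vertex to a list. We describe a strategy by which either player secures the bound for her own graph, whatever the other does.

She marks some nodes whose bags are entirely listed. The components of the unmarked nodes are {\it zones}. The {\it load} of a zone is the number of listed vertices occurring in it. An unlisted vertex occurs in exactly one zone, and the listed vertices of that zone separate it from the other listed vertices. So it suffices to keep all loads at most $6b$.

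When a zone is created with load $h$, she chooses a weighted centroid as its {\it target}. This is a node whose removal leaves pieces that each contain at most $h/2$ of the listed vertices outside its bag. Whenever a target bag is entirely listed, she marks the target and treats the new zones in the same way. On her turn she lists a vertex from the target bag of the zone where the other player has just played. If there is no such zone, she uses the target bag of any zone.

A zone gains at most $b$ vertices outside its target bag, because each is answered by a new vertex inside that bag. Its load thus stays at most $h+2b$, and the zones that replace it start with load at most $h/2+2b$. By induction, initial loads are at most $4b$ and all loads are at most $6b$. \epf

\begin{theorem}\label{robust}
Fix $k$, $q$ and $\gamma$. Let $R$ be any distribution, and let $P$ be a $\gamma$-nondegenerate Markov $k$-tree whose topology contains $B$. Suppose that $R_U$ and $P_U$ are within total variation distance $\rho$ whenever $|U|\leq12b+1$. Suppose also that $\zeta^2=\rho^2+(\log n)/m$ is below a sufficiently small constant. Then, from $m$ samples of $R$, the algorithm returns with probability at least $1-1/n$ a Markov $k$-tree $Q$ that retains $B$ and satisfies
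\[
\KL{R}{Q}\leq\KL{R}{P}+O(\zeta^2\,n\log^5n).
\]
\end{theorem}
\pf With the stated probability, all empirical probabilities on at most $3b$ variables are within $O(\sqrt{(\log n)/m})$ of those of $R$. They are then within a factor $1\pm O(\zeta)$ of those of $P$. Theorem~\ref{deterministic} gives a $k$-tree $G\supseteq B$ with $L:=\KL{P}{P_G}=O(\zeta^2n\log^5n)$. As in Theorem~\ref{main}, fitting the tables costs $O(n\zeta^2)$. Since $\KL{R}{R_G}\leq\KL{R}{P_G}$, we obtain
\[
\KL{R}{Q}\leq\KL{R}{P}+\mathbb E_R\log(P/P_G)+O(n\zeta^2).
\]
Apply Lemma~\ref{order} to $G^*$ and $G$, and let $U_v$ be the union of the two separating sets of $v$. Then
\[
\log\frac P{P_G}=\sum_vg_v,\qquad g_v=\log\frac{P(x_v\mid x_{U_v})}{P_G(x_v\mid x_{U_v})}.
\]
Both $P$ and $P_G$ have table entries at least $\gamma$. By (\ref{tables}), both give every assignment of $U_v\cup\{v\}$ probability at least $\kappa=\gamma^{12b+1}$. At the point where $|g_v|$ is largest, the two conditional probabilities differ by at least $\kappa\|g_v\|_\infty$. Pinsker's inequality gives $\mathbb E_Pg_v\geq2\kappa^3\|g_v\|_\infty^2$, so $\sum_v\|g_v\|_\infty^2=O(L)$. Therefore
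\[
\mathbb E_R\log\frac P{P_G}\leq L+2\rho\sum_v\|g_v\|_\infty\leq L+O(\rho\sqrt{nL})=O(L+n\rho^2),
\]
which proves the theorem. \epf

\begin{corollary}
Let $G'$ minimize $\KL{R}{R_{G'}}$ among the $k$-trees containing $B$. If the hypotheses of Theorem~\ref{robust} hold for $P=R_{G'}$, the algorithm attains this minimum up to an additive $O(\zeta^2n\log^5n)$, whatever the structure of $B$.
\end{corollary}

\subsection{Optimality in complexity}\label{optimality}

For constant $\gamma$, the sample size in Theorem~\ref{main} is optimal up to logarithmic factors, since $\Omega(n/\varepsilon)$ samples are known to be necessary already for independent, nearly unbiased bits. The exponent $O(k)$ in the running time is also unlikely to be avoidable. Uniform bits, together with a noisy parity of $k$ of them, form a nondegenerate Markov $k$-tree, and any $k$-tree of small loss contains these $k+1$ variables as a clique. Finding such a parity is conjectured to require time $n^{\Omega(k)}$; see \cite{KM}.

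We now consider the dependence on $\gamma$. With unlimited time, one can estimate all clique entropies and search all $k$-trees, using $\tO(n^2)$ samples for constant $\varepsilon$ whatever $\gamma$ is. We show that a polynomial-time learner cannot match this.

\begin{lemma}\label{gadget}
The following problem is NP-hard. Given a graph $G_0$ of maximum degree at most $5$ and tree-width at most $3$, and vertex sets $C_0,C_1,C_2$, decide whether edges can be added so that the tree-width stays at most $3$ and each $C_i$ induces a connected subgraph.
\end{lemma}
\pf We reduce from 3-Partition \cite{GJ}. It is NP-hard to decide whether positive integers $a_1,\dots,a_{3t}$, written in unary and summing to $tL$, can be divided into $t$ families of sum $L$.

Take a {\it strip} of vertices $p_1,p_2,\dots$, with edges between vertices whose indices differ by one or two. Divide it into blocks of five. There are $t+1$ {\it gate blocks}, including the first and last blocks. Between successive gate blocks are $2L$ {\it request blocks} of alternating types $1,2,\dots,1,2$. Every strip vertex belongs to both $C_1$ and $C_2$, except that the second and third vertices of a type-$i$ request block are left out of $C_i$.

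For gate $j\in\{0,\dots,t\}$, add a vertex $z_j$ adjacent to the middle three vertices of its block, forming a $4$-clique $K_j$. For each $a_h$, add a separate path of $2a_h$ {\it helpers}, which belong alternately to $C_1$ and to $C_2$. The set $C_0$ consists of the helpers and the vertices $z_j$.

Suppose a partition exists. Arrange $C_0$ in a line, with the helper paths of the $j$th family between $z_{j-1}$ and $z_j$. This assigns one vertex of $C_0$ to each block, and a helper from $C_i$ to each type-$i$ request. Join each such vertex to its whole block and to the next vertex on the line. All three sets become connected. For a path-decomposition of width $3$, slide a window of three strip vertices together with the current vertex of $C_0$. Between blocks, use a bag with two strip vertices and two vertices of $C_0$.

Conversely, take a width-$3$ decomposition of a solution in which adjacent bags are distinct, so that adhesions have size at most $3$. Each $K_j$ is the bag of a node $g_j$. An adhesion on the tree path from $g_{j-1}$ to $g_j$ meets every path from $K_{j-1}$ to $K_j$. There are three disjoint such paths: through odd strip vertices, through even strip vertices, and inside $C_0$. So the adhesion consists of two strip vertices and one vertex of $C_0$. The two strip vertices are consecutive, since otherwise their removal leaves the strip connected.

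Successive adhesions lie in a common bag, so they differ in at most one vertex. The pair of strip vertices therefore moves by at most one position at a time, and it visits the exceptional pairs of all $2L$ requests, with the first visits in order. At a type-$i$ request the adhesion must meet $C_i$, so its third vertex is a helper in $C_i$. These $2L$ helpers are distinct, because the types alternate and each vertex occupies an interval of the tree path.

The tree paths from $g_j$ to $g_{j-1}$ and to $g_{j+1}$ begin with different edges. Otherwise one adhesion $\{p_h,p_{h+1},z_j\}$ would separate the fourth vertex of $K_j$ from both neighboring gates, although the strip joins it to one of them. Hence $g_0,\dots,g_t$ lie in order on a simple path. Their bags contain no helpers, so helpers found between different pairs of gates belong to different helper paths. We obtain $t$ disjoint families of helper paths, each with at least $2L$ vertices. As there are $2tL$ helpers in all, this is the required partition. \epf

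\begin{theorem}\label{hard}
Let $k\geq5$ and $q=2$. There is $\varepsilon_k>0$ such that the following holds for every integer $c\geq1$, unless {\rm NP $=$ RP}. Put $\gamma=n^{-3b(c+2)}$. No polynomial-time algorithm, given $n^c$ samples from an arbitrary $\gamma$-nondegenerate Markov $k$-tree $P$, finds with probability at least $2/3$ a $k$-tree $G$ with $\KL{P}{P_G}\leq\varepsilon_k$.
\end{theorem}
\pf Take an instance of Lemma~\ref{gadget} with vertex set $V_0$, which we may assume is large. Define a distribution $P_0$ on one bit for each vertex of $V_0$ and $k-3$ uniform {\it control bits}. If all controls are $1$, the bits on $V_0$ indicate a uniformly random independent set of $G_0$. Each other control value selects one of $C_0,C_1,C_2$, and each set is selected by some value. The selected set receives a common bit that equals $1$ with probability $2/3$, and the rest of $V_0$ receives $0$. As $G_0$ has bounded tree-width, $P_0$ can be sampled in polynomial time with exponentially small error.

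We claim that there is $\kappa_k>0$ such that, if a Markov $k$-tree with topology $G$ is within total variation distance $\kappa_k$ of $P_0$, then $G[V_0]$ solves the instance.

If $Z$ separates $u$ from $v$ in $G$, then for each value $z$ the $2\times2$ matrix of probabilities of $(x_u,x_v,z)$ under that Markov $k$-tree has determinant zero. In each of the following cases we find such a matrix whose determinant under $P_0$ is bounded away from zero in terms of $k$ alone. We take $Z$ to be a minimal separator, of size $k$, together with all controls other than $u$ and $v$, and we set the bits of $Z\cap V_0$ to $0$. By the degree bound, a feasible pattern on $r$ vertices of a random independent set has probability at least $2^{-6r}$.
\begin{itemize}
\item[(1)] An edge $uv$ of $G_0$ is missing from $G$. Set all controls to $1$. The value $(1,1)$ is impossible, while $(1,0)$ and $(0,1)$ have constant probability.
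\item[(2)] A control $u$ is not adjacent to some $v\in V_0$. Set the other controls to $1$. Both values of $x_u$ occur together with $z$ with constant probability. The conditional probability of $x_v=1$ is between a positive constant and $1/2$ when $x_u=1$, and is $0$ or $2/3$ when $x_u=0$.
\item[(3)] $G[C_i]$ is disconnected. Choose $u,v$ in different components, a minimal separator disjoint from $C_i$, and a control value selecting $C_i$. Only $(0,0)$ and $(1,1)$ occur, each with constant probability.
\end{itemize}
So for small $\kappa_k$ none of the cases occurs. The controls are then pairwise adjacent, since otherwise two of them and two nonadjacent vertices of $V_0$ would induce a $4$-cycle. Hence the chordal graph $G[V_0]$ has no clique larger than $k+1-(k-3)=4$. Its tree-width is at most $3$, and the claim follows.

Suppose now that the instance has a solution. Join the controls to each other and to every vertex of that solution. The resulting graph has tree-width at most $k$, and $P_0$ factorizes over its cliques, so $P_0$ is a Markov $k$-tree. Put $\alpha=n^{-c-2}$ and replace each table entry $p$ by $(1-2\alpha)p+\alpha$, choosing undefined rows arbitrarily. By (\ref{tables}), the result $P$ is $\gamma$-nondegenerate. It is within total variation distance $n\alpha$ of $P_0$, so the laws of $n^c$ samples from the two are within $1/n$.

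Run the supposed learner, with its time bound, on samples from $P_0$, and accept if $G[V_0]$ is a solution. If a solution exists, then with probability $2/3-o(1)$ the distribution $P_G$ is within $\sqrt{\varepsilon_k/2}+n\alpha$ of $P_0$, by Pinsker's inequality. This is less than $\kappa_k$ for small $\varepsilon_k$ and large $n$, so we accept. If no solution exists, we never accept. Thus NP $=$ RP. \epf

\subsection{Conclusions}

For every fixed $k$, nondegenerate Markov $k$-trees can be learned properly in polynomial time, with the sample size of the Chow--Liu algorithm up to logarithmic factors. No backbone is needed, and any known part of the topology can be retained. The same algorithm approximates the $\beta$-retaining problem additively whenever the optimal model is nondegenerate and nearly reproduces the low-order marginals of the data.

We have not determined whether the factor $\log^6n$ can be reduced to $\log n$, or whether nondegeneracy is needed for $k=2,3,4$. The exponent of the running time is a large multiple of $k$, and it would have to be lowered for the method to be practical.

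\end{document}
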